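# A Short Proof of the Semi-graphoid Properties of Walley's Irrelevance and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of two theorems of Cozman on discrete variables: Walley's irrelevance is an asymmetric semi-graphoid, and Walley's independence is an incomplete semi-graphoid. Both come from one observation, that part of a sum of nonnegative terms lies between zero and the whole sum. The proof applies to any nonempty set of countably additive probability measures. It needs no positivity assumption under Cozman's convention that conditioning on an event of zero lower probability is vacuous. A single parity example shows that each relation can violate the remaining axiom.

## 1 Introduction

The aim of this paper is to simplify the proofs of Cozman's two theorems [1] on the concepts of irrelevance and independence that Walley [9] introduced for sets of probability measures.

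The original proofs contain two substantial arguments. For irrelevance, Cozman finds a density that minimizes a whole family of conditional expectations at once, computes with that density, and proves a matching lower bound. For independence, he establishes a separate lemma on repeated conditioning. Here both arguments are replaced by one inequality, Expression (5). No minimizing density, iterated expectation or repeated conditioning is needed, and neither is closure or convexity. The original computations require certain conditioning events to have positive probability; the proofs below also cover the remaining cases.

The closest later work is by Cozman and Walley [4], who study graphoid properties of the same two relations. (I could not consult the full text of [4], so the step-by-step comparison above is with [1] only.) Related results concern other models of conditioning: Moral [8] treats sets of desirable gambles, and Cozman [2] treats regular conditioning.

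Several ingredients are known. Identities like the one in Lemma 1 are used to *define* stronger concepts, under the name h-irrelevance, by Cozman and Seidenfeld [3] and De Bock [6, Definition 13]. Here the identity is derived from ordinary irrelevance. The vanishing infimum in its proof is a special case of the factorization property, which de Cooman, Miranda and Zaffalon [7] prove for the independent natural extension. Adding lower bounds over a partition is a standard device, used in [1] and [9].

## 2 Semi-graphoid Axioms

All variables are defined on a measurable space $(\Omega,\mathcal F)$ and take finitely or countably many values. All real functions of variables are bounded. Intersections of events are written by juxtaposition, and $I_D$ is the indicator of $D$.

The axioms go back to Dawid [5] and are numbered as in [1]:

**A1** $X \perp\!\!\!\perp Y \mid Z$ implies $Y \perp\!\!\!\perp X \mid Z$.

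**A2** $X \perp\!\!\!\perp Y \mid X$.

**A3** For $W=g(Y)$, $X \perp\!\!\!\perp Y \mid Z$ implies $X \perp\!\!\!\perp W \mid Z$.

**A4** For $W=g(Y)$, $X \perp\!\!\!\perp Y \mid Z$ implies $X \perp\!\!\!\perp Y \mid (W,Z)$.

**A5** $X \perp\!\!\!\perp Y \mid Z$ and $X \perp\!\!\!\perp W \mid (Y,Z)$ together imply $X \perp\!\!\!\perp (Y,W) \mid Z$.

An *asymmetric semi-graphoid* is required to satisfy A2–A5, and an *incomplete semi-graphoid* to satisfy A1–A4.

## 3 Quasi-Bayesian Theory

Fix a nonempty set $K$ of countably additive probability measures on $(\Omega,\mathcal F)$. Call an event $D$ *null* when its lower probability $\underline P(D)=\inf_{P\in K}P(D)$ is zero. Events contained in a null event are null. The lower expectation of a bounded variable $h$ given a nonempty event $D$ is

$$
\underline E[h\mid D]=
\begin{cases}
\displaystyle\inf_{P\in K} E_P[hI_D]/P(D) & \text{if } D \text{ is not null},\\[2mm]
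\displaystyle\inf_{\omega\in D}h(\omega) & \text{if } D \text{ is null}.
\end{cases}
\tag{1}
$$

The second line is the convention of [1]: given a null event, every distribution on that event is admitted.

Adding a constant to $h$ adds the same constant to $\underline E[h\mid D]$. Two further facts can be read off from (1):

$$
\underline E[h\mid D]=0\ \Longrightarrow\ E_P[hI_D]\ge 0\ \text{ for all } P\in K, \tag{2}
$$

$$
\underline E[h\mid D]=0\ \Longleftrightarrow\ \inf_{P\in K}E_P[hI_D]=0\qquad (D \text{ not null}). \tag{3}
$$

Fact (3), a form of Walley's generalized Bayes rule, holds because the denominators $P(D)$ lie between $\underline P(D)>0$ and $1$. It gives (2) when $D$ is not null. When $D$ is null, the hypothesis of (2) implies $h\ge0$ on $D$.

Conditioning on $\{Y=y,Z=z\}$ is abbreviated to conditioning on $y,z$. Such values are *possible* when the event is nonempty. Variables may be logically related, so some combinations of values may be impossible.

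**Definition 1.** *$Y$ is* irrelevant *to $X$ given $Z$, written $X\perp\!\!\!\perp_R Y\mid Z$, when $\underline E[f(X)\mid y,z]=\underline E[f(X)\mid z]$ for every bounded $f$ and all possible $(y,z)$.*

**Definition 2.** *$X$ and $Y$ are* independent *given $Z$, written $X\perp\!\!\!\perp_N Y\mid Z$, when both $X\perp\!\!\!\perp_R Y\mid Z$ and $Y\perp\!\!\!\perp_R X\mid Z$ hold.*

These are Definitions 3 and 2 of [1]. A constant $Z$ is dropped from the notation. Both theorems rest on the following lemma.

**Lemma 1.** *Suppose $X\perp\!\!\!\perp_R Y\mid Z$. Let $A$ be an event determined by $X$, let $B$ be an event determined by $Y$, and let $C=\{Z=z\}$. If $ABC$ is not null, then for every bounded $f$,*

$$
\underline E[f(X)\mid ABC]=\underline E[f(X)\mid AC]. \tag{4}
$$

*Proof.* Subtract a constant from $f$ so that the right side is zero, and put $h=f(X)I_A$, a function of $X$. Neither $AC$ nor $C$ is null, so (3) gives first $\inf_P E_P[hI_C]=0$ and then $\underline E[h\mid z]=0$. By irrelevance and (2), $E_P[hI_{\{Y=y,Z=z\}}]\ge0$ for every $y$ and every $P\in K$. Summing over the values of $Y$ on $B$, and over all values of $Y$, gives

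$$
0\ \le\ E_P[hI_{BC}]\ \le\ E_P[hI_C]. \tag{5}
$$

The last term has infimum zero over $K$. Hence so does the middle term, which is $E_P[f(X)I_{ABC}]$. By (3), the left side of (4) is zero. $\square$

## 4 Irrelevance and the Axioms

**Theorem 1 (Cozman).** *For discrete variables and conditioning as in (1), the relation $\perp\!\!\!\perp_R$ satisfies A2–A5.*

*Proof.* Write $f$ for $f(X)$, and consider only possible values.

**A2.** Both $\underline E[f\mid y,x]$ and $\underline E[f\mid x]$ equal $f(x)$.

**A3.** If $D=\{W=w,Z=z\}$ is not null, apply Lemma 1 with $A=\Omega$ and $B=\{W=w\}$. If $D$ is null, so are the nonempty events $\{Y=y,Z=z\}$ that partition it. On each of them the infimum of $f$ is $\underline E[f\mid y,z]=\underline E[f\mid z]$. Hence $\underline E[f\mid w,z]=\inf_D f=\underline E[f\mid z]$.

**A4.** The values $(y,w,z)$ and $(y,z)$ describe the same event. By the hypothesis and A3,
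$$\underline E[f\mid y,w,z]=\underline E[f\mid z]=\underline E[f\mid w,z].$$

**A5.** The two hypotheses give $\underline E[f\mid y,w,z]=\underline E[f\mid y,z]=\underline E[f\mid z]$. $\square$

## 5 Independence and the Axioms

Independence can violate A5. As in [1], the example consists of two factorizing densities and a third that does not factorize. Here the third is a noisy version of Bernstein's classical parity example. Let $X,Y,W$ be the coordinates on $\{-1,1\}^3$, and let $K$ be the convex hull of

$$
p_\pm(x,y,w)=\tfrac18\left(1\pm\tfrac x2\right)\left(1\pm\tfrac y2\right)\left(1\pm\tfrac w2\right),
\qquad
p_0(x,y,w)=\tfrac18\left(1+\tfrac{xyw}2\right).
$$

All three densities are positive. A conditional expectation under a mixture is a weighted average of the three conditional expectations, so each lower expectation is the least of the three.

Take any one coordinate, and condition on the values of none, one or both of the others. Its mean is $\pm\frac12$ under $p_\pm$ and lies in $\{-\frac12,0,\frac12\}$ under $p_0$. Every function of that coordinate is affine, so its lower expectation does not depend on the conditioning. In particular,

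$$
X\perp\!\!\!\perp_N Y,\qquad X\perp\!\!\!\perp_N W\mid Y,\qquad X\perp\!\!\!\perp_R (Y,W).
$$

The product $YW$ has mean $\frac14$ under $p_\pm$, whether or not $X$ is given. Under $p_0$ it has mean $0$, and mean $x/2$ given $X=x$. Thus

$$
\underline E[YW]=0\ \ne\ -\tfrac12=\underline E[YW\mid X=-1],
$$

and $X$ is not irrelevant to $(Y,W)$. This refutes both A5 for independence and A1 for irrelevance.

**Theorem 2 (Cozman).** *For discrete variables and conditioning as in (1), the relation $\perp\!\!\!\perp_N$ satisfies A1–A4.*

*Proof.* A1 holds by definition. Theorem 1 supplies one of the two irrelevances required in each of A2–A4. The other is immediate for A2, since conditioning on $X$ twice is conditioning on it once. It is also immediate for A3, since a function of $W$ is a function of $Y$.

For A4, fix possible $(w,x,z)$ and put $A=\{W=w\}$, $B=\{X=x\}$, $C=\{Z=z\}$. Writing $f$ for $f(Y)$, it remains to show that

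$$
\underline E[f\mid ABC]=\underline E[f\mid AC]. \tag{6}
$$

If $ABC$ is not null, this is Lemma 1 with $X$ and $Y$ exchanged.

Suppose then that $ABC$ is null. Since $I_A$ is a function of $Y$, the numbers $\underline E[I_A\mid BC]$ and $\underline E[I_A\mid C]$ have a common value $m$.

*Case $m>0$.* The event $BC$ is null, for otherwise $\underline P(ABC)\ge m\,\underline P(BC)>0$. So $m=\inf_{BC}I_A$, which forces $m=1$ and $ABC=BC$. Now $\underline E[I_A\mid C]=1$ says that $AC=C$ if $C$ is null, and that $P(C\setminus A)=0$ for all $P\in K$ if it is not. Either way, conditioning on $AC$ agrees with conditioning on $C$. Thus (6) reduces to the hypothesis $\underline E[f\mid BC]=\underline E[f\mid C]$.

*Case $m=0$.* The event $AC$ is null: either $C$ is null, or $\underline P(AC)\le\inf_P P(AC)/P(C)=0$. The two sides of (6) are therefore the infima of $f(Y)$ over $ABC$ and over $AC$. It suffices to show that $B$ meets each of the nonempty cells $\{Y=y,Z=z\}$ that partition $AC$. These cells are null, so $\underline E[-I_B\mid y,z]$ is $-1$ if the cell meets $B$ and $0$ if it does not. This number does not depend on $y$, because $Y$ is irrelevant to $X$ given $Z$. Since $ABC\neq\emptyset$, some cell meets $B$, and so all of them do. $\square$

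*Remark.* Only the last case of the proof of (6) uses the irrelevance of $Y$ to $X$, and it cannot be dropped there. Let $X,Y$ be the coordinates on $\Omega=\{(0,a),(1,a),(0,b),(1,c)\}$, and let $K$ consist of the uniform measure on the first two points. Then $X$ is irrelevant to $Y$. But for $W=I_{\{Y\ne a\}}$, the lower probability of $\{Y=b\}$ is $0$ given $W=1$, and is $1$ given $W=1,X=0$. So under (1) the one-sided statement A4″, an intermediate step in [1], can fail on null events. Theorem 2 is unaffected.

## 6 Conclusion

On events of positive lower probability, the two substantial steps in Cozman's theorems are instances of the single identity (4). Taking $A=\Omega$ gives A3 for irrelevance, and letting $B$ specify a single value gives the reverse half of A4 for independence. The identity follows by taking an infimum in (5). On null events, lower expectations are ordinary infima and the axioms can be checked directly. Both theorems therefore hold for every nonempty set of countably additive measures and all discrete variables, with conditioning as in (1).
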